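# Uncomputable densities: the limits of optimization hierarchies for extremal geometry

Claude

*Autonomous unpublished manuscript*

## Summary

The maximum density of a measurable subset of $\mathbb R^n$ that avoids finitely many distances is computable, and it is the limit of a completely positive hierarchy of upper bounds. This paper shows that no computable hierarchy converges once distances are replaced by larger configurations. For every $n\ge2$ there are an integer $k$ and constants $\alpha<\beta$ for which the following is undecidable: given finitely many collinear $k$-point configurations, tell whether the maximum density of a set avoiding their congruent copies is at least $\beta$ or at most $\alpha$. Every method whose upper bounds can be verified by a computer therefore misses the true density of some such problem by at least $\beta-\alpha$. In particular, bounds from finite point sets do not converge, which answers a question of Czifra, Dúcz, Madarasi, Varga, and Zsámboki.

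## 1. Introduction

A *configuration* is a nonempty finite subset of $\mathbb R^n$. Given a finite family $\mathcal P$ of configurations, call a set *$\mathcal P$-avoiding* if it contains no congruent copy of a member of $\mathcal P$. Many questions in extremal geometry ask for the *independence density*
$$
m_{\mathcal P}(\mathbb R^n)=\sup\{\,\overline\delta(A):A\subseteq\mathbb R^n\text{ is measurable and $\mathcal P$-avoiding}\,\},
$$
where $\overline\delta(A)=\limsup_{L\to\infty}L^{-n}\lambda(A\cap[-L/2,L/2]^n)$ and $\lambda$ is the Lebesgue measure. If all members of $\mathcal P$ have $k$ points, this is an independent-set problem on a $k$-uniform hypergraph. Lower bounds come from constructions and upper bounds from convex optimization. One would like a sequence of upper bounds that can be computed and that converges to $m_{\mathcal P}(\mathbb R^n)$.

For $k=2$ this is well understood. Bukh [6] gave an algorithm that computes the independence density to any precision. DeCorte, Oliveira, and Vallentin [13] found an exact completely positive formulation, and Bekker [1, Chapter 9] derived from it a converging hierarchy. Davies [12] showed that for unit distances and $n\ge4$ even the independence ratios of finite subgraphs converge to the density; see [11, §7] for the plane.

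Less is known for $k>2$. Castro-Silva [8] extended Bukh's tools to affinely independent configurations with at most $n$ points, and Castro-Silva, Oliveira, Slot, and Vallentin [9] gave a theta number for regular simplices. Building on work with Kuryatnikova, Oliveira, and Vera [2], Bekker [1, Chapters 4 and 5] obtained exact completely positive formulations for uniform hypergraphs on compact homogeneous spaces, and defined three hierarchies for them. He leaves their convergence open, and he expects his Euclidean results to carry over to hypergraphs. Czifra, Dúcz, Madarasi, Varga, and Zsámboki [11] associate a linear programming bound with every finite point set, and ask whether these bounds always converge to the independence density.

We show that no computable sequence of bounds converges in general. Regard a finite set $P\subseteq\mathbb R$ as a collinear configuration, whose congruent copies are the sets $p+Pu$ with $p\in\mathbb R^n$ and $u\in S^{n-1}$.

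**Theorem 1.1.** *If $n\ge2$, then there are integers $k$ and $T$, rational numbers $0<\alpha<\beta<1$, and an algorithm that turns a Turing machine $M$ into a finite family $\mathcal P_M$ of $k$-point subsets of $\mathbb Q(\sqrt2)\cap[0,9]$ such that:*

1. *if $M$ halts, then some $\mathcal P_M$-avoiding Borel set that is invariant under $T\mathbb Z^n$ has density at least $\beta$;*
2. *if $M$ does not halt, then $m_{\mathcal P_M}(\mathbb R^n)\le\alpha$.*

So the independence density cannot be computed with error less than $(\beta-\alpha)/2$, already in the plane.

The obstruction lies with the upper bounds. Call a *certificate system* any recursively enumerable set of pairs $(\mathcal P,q)$, where $\mathcal P$ is a finite family of $k$-point subsets of $\mathbb Q(\sqrt2)$ and $q$ is a rational number with $m_{\mathcal P}(\mathbb R^n)\le q$. Machine-verifiable dual solutions of all levels of a hierarchy give such a system. So do the bounds provable in a sound, recursively axiomatized theory.

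**Corollary 1.2.** *If $\mathcal C$ is a certificate system, then there is a finite family $\mathcal P$ of $k$-point configurations in $\mathbb Q(\sqrt2)$ such that $m_{\mathcal P}(\mathbb R^n)\le\alpha$, while $q\ge\beta$ for all $(\mathcal P,q)\in\mathcal C$.*

Hence any extension of the completely positive, block moment, or moment hierarchy to these hypergraphs either fails to converge, or has optimal values that no algorithm can approach from above. Since the period $T$ is fixed, the same is true for $k$-uniform homogeneous hypergraphs on the compact group $\mathbb R^n/T\mathbb Z^n$.

For a finite nonempty $V\subseteq\mathbb R^n$, consider random $\mathcal P$-avoiding subsets of $V$ that contain congruent subsets of $V$ with equal probability. The bound $\Gamma_{\mathcal P}(V)$ of [11] is the largest probability with which such a random set contains a given point. It lies between $m_{\mathcal P}(\mathbb R^n)$ [11, Theorem 4.3] and the independence ratio of $V$. The question from [11, §7] has a negative answer.

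**Corollary 1.3.** *If $n\ge2$, then there is a finite family $\mathcal P$ with $m_{\mathcal P}(\mathbb R^n)\le\alpha$ and $\Gamma_{\mathcal P}(V)\ge\beta$ for every finite nonempty $V\subseteq\mathbb R^n$.*

Undecidability is known in extremal graph theory, for instance from the work of Hatami and Norin [17] on density inequalities and of Li and Liu [19] on Turán densities. In those settings, computable bounds from finite problems do converge to the optimum. Corollary 1.2 excludes exactly this.

The proof has three steps. Section 2 writes the halting problem as a commutator equation in a nilpotent group. Sections 3 and 4 show that this equation is solvable exactly when some measurable map from $\mathbb R^n$ to a nilmanifold nearly passes a list of tests along lines. Sections 5 and 6 use a random code to store such a map in a single set, so that density close to the maximum forces the tests to be passed.

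Several ingredients are borrowed. The equations of Section 2 are of the kind shown to be undecidable by Čadek, Krčál, Matoušek, Vokřínek, and Wagner [7] and by Roman'kov [22]. The tests use Hall–Petresco progressions, as in [3]. The maps that pass them are nilpotent versions of the spherical-shell constructions of Erdős et al. [15] and Bourgain [4]. Conlon and Wu [10] colored such shells at random and counted sign patterns, as we do. Lemma 4.1 adapts the self-correction argument of Rubinfeld and Sudan [23]; compare Eisner and Tao [14]. Passing from tests to independent sets [16] and comparing rows with columns [21] are ideas from the theory of probabilistically checkable proofs.

### Some notation

Fix $n\ge2$ and let $\rho=1+\sqrt2$, so that $\rho^2+\rho^{-2}=6$. Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|_{\mathbb T}$ be the Euclidean distance from $x$ to the nearest integer vector. Integer and fractional parts of vectors are taken coordinatewise. Write $\Delta_hf(p)=f(p+h)-f(p)$.

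In probabilities and expectations, $p$ is a random point of $\mathbb R^n$ with density proportional to $\exp(-\|p\|)$, and $u$, $v$, $v'$ are uniform on $S^{n-1}$. All are independent. Replacing $p$ by $p+y$, where $y$ is independent of $p$ and $\|y\|\le10$, changes the expectation of a nonnegative function by a factor of at most $\exp(10)$. We call this *shifting*.

The vectors $u+v$ and $u-v$ have density proportional to
$$
\|y\|^{-1}(4-\|y\|^2)^{(n-3)/2}\qquad(\|y\|<2). \tag{1}
$$
This function is positive on the ball and belongs to $L^{3/2}$.

## 2. Commutators and progressions in a nilmanifold

For a bilinear map $B:\mathbb R^{d_1}\times\mathbb R^{d_1}\to\mathbb R^{d_2}$ with integer coefficients, write $[x,y]=B(x,y)-B(y,x)$. Call $b\in\mathbb Z^{d_2}$ a *commutator* if $b=[a,a']$ for some $a,a'\in\mathbb Z^{d_1}$.

**Lemma 2.1.** *There are such a map $B$ and a computable map $M\mapsto b_M\in\mathbb Z^{d_2}$ such that the machine $M$ halts if and only if $b_M$ is a commutator.*

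*Proof.* Every recursively enumerable set is Diophantine [20]. After introducing variables for intermediate results, this gives a fixed finite system of equations of the forms $x_i=1$, $x_i+x_j=x_l$, and $x_ix_j=x_l$ with the following property: the machine with number $\nu$ halts if and only if the system has an integer solution with $x_1=\nu$.

Take unknown vectors $e,f,v_i,w_i\in\mathbb Z^2$ and require
$$
\det(e,f)=1,\qquad\det(e,v_i)=\det(w_i,f)=0,\qquad\det(v_i,f)=\det(e,w_i).
$$
These equations say that $(e,f)$ is a positively oriented basis of $\mathbb Z^2$, and that $v_i=x_ie$ and $w_i=x_if$ for some integer $x_i$. Then $x_i=\det(v_i,f)$ and $x_ix_j=\det(v_i,w_j)$. So every equation, including $x_1=\nu$, prescribes the value of a fixed integer combination of determinants.

Collect the first coordinates of the unknown vectors in $a$ and the second coordinates in $a'$. Each determinant has the form $a_ia'_j-a'_ia_j$. The system thus reads $[a,a']=b$, where only $b$ depends on $\nu$. ∎

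Fix this $B$ from now on. The number $\rho$ is useful because every solution can be moved close to a subspace of irrational slope.

**Lemma 2.2.** *If $b$ is a commutator and $\varepsilon>0$, then $b=[a,a']$ for integer vectors with $\|a'-\rho^2a\|\le\varepsilon$.*

*Proof.* Replacing $(a,a')$ by $(a',6a'-a)$ preserves $[a,a']$ and multiplies $a'-\rho^2a$ by $\rho^{-2}$. Repeat this. ∎

Let $G=\mathbb R^{d_1}\times\mathbb R^{d_2}$ be the group with product
$$
(x,z)(x',z')=(x+x',\,z+z'+B(x,x')).
$$
Let $\Lambda=\mathbb Z^{d_1}\times\mathbb Z^{d_2}$ and $X=G/\Lambda$. The coset $(x,z)\Lambda$ has a unique representative in $[0,1)^{d_1+d_2}$, namely
$$
\bigl(\{x\},\ \{z-B(x,\lfloor x\rfloor)\}\bigr). \tag{2}
$$
The space $X$ is compact. Fix a metric for its topology, and use the maximum metric on products. The group $G$ acts on $X$ from the left, and elements near the identity move all points by a uniformly small distance.

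The map $(x,z)\Lambda\mapsto x$ projects $X$ onto $\mathbb T^{d_1}$. The torus $\mathbb T^{d_2}$ acts simply transitively on each fiber by $(x,z)\Lambda+\psi=(x,z+\psi)\Lambda$.

Let $Y\subseteq X^4$ be the set of quadruples $((x_j,z_j)\Lambda)_{j=0}^3$ in which $x_j$ is an affine function of $j$ and $z_j$ is a polynomial in $j$ of degree at most $2$. The next lemma recognizes when a quadruple is close to $Y$.

**Lemma 2.3.** *For every $\varepsilon>0$ there is an $\varepsilon'>0$ with the following property. Let $y=((x_j,z_j)\Lambda)_{j=0}^3$. Suppose both second differences of $(x_j)$ equal $a+\delta$, where $a\in\mathbb Z^{d_1}$ and $\|\delta\|\le\varepsilon'$. Set*
$$
\sigma=z_3-3z_2+3z_1-z_0-B(x_3-x_0,a)-B(\delta,x_3-x_0). \tag{3}
$$
*If one of $\operatorname{dist}(y,Y)$ and $\|\sigma\|_{\mathbb T}$ is at most $\varepsilon'$, then the other is at most $\varepsilon$.*

*Proof.* Let $Y^+\subseteq X^4$ be the compact set of quadruples that project to an arithmetic progression in $\mathbb T^{d_1}$. Each of them has a lift $(x_j,z_j)_j$ to $G^4$ with $x_j$ affine in $j$. Two such lifts differ by right multiplication by elements $(k_j,l_j)\in\Lambda$ with $k_j$ affine. This adds $l_j+B(x_j,k_j)$ to $z_j$, and $B(x_j,k_j)$ is quadratic in $j$. So the third difference of $(z_j)$ defines a map $Y^+\to\mathbb T^{d_2}$.

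This map is continuous, as nearby points of $Y^+$ have nearby affine lifts, and its zero set is $Y$. By compactness, a point of $Y^+$ is close to $Y$ if and only if its image is close to $0$.

Now let $(\epsilon_0,\dots,\epsilon_3)=(1,0,0,1)$, a sequence with second differences $1$. Then
$$
(-\epsilon_j\delta,0)(x_j,z_j)(-\epsilon_ja,0)=\bigl(x_j-\epsilon_j(a+\delta),\ z_j-\epsilon_jB(x_j,a)-\epsilon_jB(\delta,x_j)+\epsilon_jB(\delta,a)\bigr).
$$
The first coordinate is affine in $j$, and the second has third difference $\sigma$. The corresponding point of $Y^+$ is obtained from $y$ by left multiplication by the elements $(-\epsilon_j\delta,0)$. Its distance to $y$ therefore tends to $0$ with $\delta$, uniformly in all other data. ∎

## 3. Tests along lines

Let $\Omega=X\times\mathbb T^{d_2}$, and consider maps $c=(\varphi,\psi):\mathbb R^n\to\Omega$. A *test* consists of numbers $0=q_1<\dots<q_s$, with $s\le5$, and a continuous function $\Omega^s\to[0,\infty)$. The *error* of $c$ at $(p,u)$ is the value of this function at $(c(p+q_1u),\dots,c(p+q_su))$.

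Given $b\in\mathbb Z^{d_2}$ and an integer $\ell\ge0$, write $\tilde b=3b/\rho^2$. The *tests for $(b,\ell)$* are those with the following errors:

- **(T1)** $\operatorname{dist}\bigl((\varphi(p+ju))_{j=0}^3,\,Y\bigr)$;
- **(T2)** $\operatorname{dist}\bigl(((\varphi+\psi)(p+j\rho u))_{j=0}^3,\,Y\bigr)$;
- **(T3)** $\|\Delta_{hu}^4\psi(p)-h^4\tilde b\|_{\mathbb T}$, one test for each $h\in\{1,1/2,\dots,2^{-\ell}\}$;
- **(T4)** $\|\Delta_{hu}\psi(p)\|_{\mathbb T}$, for $h=2^{-\ell}$.

Tests (T3) and (T4) fix the fourth derivative of $\psi$. Tests (T1) and (T2) then express $b$ as a commutator.

Call $c$ *polynomial* if $c=((\xi,\zeta)\Lambda,\ \theta\bmod\mathbb Z^{d_2})$ for real polynomial maps $\xi$, $\zeta$, $\theta$ of degrees at most $2$, $4$, $4$.

**Theorem 3.1.** *If $b$ is a commutator and $\varepsilon>0$, then there is a polynomial map $c$ whose error at every $(p,u)$ is at most $\varepsilon$ in (T1)–(T3), and at most $2^{-\ell}\|\tilde b\|(\|p\|+1)^3$ in (T4).*

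*Proof.* By Lemma 2.2, write $b=[a,a']$ with $\delta=\rho^2a-a'$ as small as Lemma 2.3 requires. Take
$$
\xi(p)=\tfrac12\|p\|^2a,\qquad\zeta(p)=\tfrac18\|p\|^4B(a,a),\qquad\theta(p)=\tfrac1{24}\|p\|^4\tilde b.
$$
The error in (T3) is $0$, and the bound for (T4) follows from the mean value theorem.

Consider the points $p+jru$ for $j=0,\dots,3$, and let $t=(p+\frac32ru)^{\mathsf T}u$. On these points, $\xi$ has second differences $r^2a$, its last and first values differ by $3rta$, and $\|\cdot\|^4/24$ has third difference $r^3t$.

For (T1), take $r=1$. The second difference is the integer vector $a$, and (3) equals $3tB(a,a)-3tB(a,a)=0$. For (T2), take $r=\rho$. The second difference is $a'+\delta$, and (3) equals
$$
\rho^3t\bigl(3B(a,a)+\tilde b\bigr)-3\rho t\bigl(B(a,a')+B(\rho^2a-a',a)\bigr)=3\rho t\bigl(b-[a,a']\bigr)=0.
$$
Apply Lemma 2.3. ∎

The converse holds for all Borel maps, with a tolerance that does not depend on $b$.

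**Theorem 3.2.** *There is an $\varepsilon_0>0$ with the following property. Let $\|\tilde b\|\le16^\ell/2$ and let $c:\mathbb R^n\to\Omega$ be Borel. If in each test for $(b,\ell)$ the error of $c$ exceeds $\varepsilon_0$ with probability at most $\varepsilon_0$, then $b$ is a commutator.*

## 4. Approximate polynomials

This section proves Theorem 3.2. The objects in it are sequences, whose index is omitted, and limits are taken along this index.

Convergence *in measure* means convergence in measure on every bounded set. It holds if and only if every subsequence has a subsequence that converges almost everywhere. So it depends only on the null sets of the measure, and on $\mathbb R^n\times S^{n-1}$ it is the same as convergence in probability.

**Lemma 4.1.** *Let $d\ge1$. If $f:\mathbb R^n\to\mathbb T$ are Borel functions with $\Delta_u^df(p)\to0$ in measure on $\mathbb R^n\times S^{n-1}$, then there are real polynomials $P$ of degree at most $2d-2$ with $\|f-P\|_{\mathbb T}\to0$ in measure.*

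*Proof.* Let $D=2d-1$. The operator $\Delta_{u+v}$ is the sum of $\Delta_u$ and a translate of $\Delta_v$. So every term in the binomial expansion of $\Delta_{u+v}^D$ contains $\Delta_u^d$ or $\Delta_v^d$, and $\Delta_{u+v}^Df(p)\to0$ in measure. By (1), $\Delta_h^Df(p)\to0$ in measure on the set of pairs $(p,h)$ with $\|h\|<2$. Since $\Delta_{jh}$ is a sum of $j$ translates of $\Delta_h$, the restriction on $h$ can be dropped.

Write $\partial_h=(-\Delta_h)^D$. As $\|\cdot\|_{\mathbb T}$ is bounded,
$$
\iint\|\partial_hf(x)\|_{\mathbb T}\,dx\,dh\to0\quad\text{over every bounded set.} \tag{4}
$$
With $c_j=(-1)^{j+1}\binom Dj$, define
$$
g(x,h)=f(x)-\partial_hf(x)=\sum_{j=1}^Dc_jf(x+jh).
$$
Fix a closed ball $U$. Let $h$ and $h'$ be independent random vectors with any fixed bounded, compactly supported densities. Expanding both sides shows that
$$
g(x,h)-g(x,h')=\sum_{j=1}^Dc_j\bigl(\partial_{h'}f(x+jh)-\partial_hf(x+jh')\bigr).
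$$
By (4), $\mathbb E\|g(x,h)-g(x,h')\|_{\mathbb T}\to0$ uniformly in $x\in U$.

Let $\Phi(x)$ be the average of $\exp(2\pi i\,g(x,h))$ over $h$ in the unit ball. This function is continuous, because translation is continuous in $L^1_{\mathrm{loc}}$. By the previous paragraph, $|\Phi|\to1$ uniformly on $U$. So eventually $\Phi=|\Phi|\exp(2\pi i\tilde f)$ for a continuous $\tilde f:U\to\mathbb R$. Moreover, for every random vector $h$ as above,
$$
\sup_{x\in U}\mathbb E\|g(x,h)-\tilde f(x)\|_{\mathbb T}\to0. \tag{5}
$$
Together with (4), this gives $\int_U\|f-\tilde f\|_{\mathbb T}\to0$.

Next, let $x$ and $x+Dy$ lie in $U$. Then
$$
g(x,h)-\sum_{i=1}^Dc_i\,g(x+iy,\,h+ih')=\sum_{j=1}^Dc_j\,\partial_{y+jh'}f(x+jh).
$$
Apply (5) on the left and (4) on the right, to get $\|\partial_y\tilde f(x)\|_{\mathbb T}\to0$ uniformly. The pairs $(x,y)$ in question form a convex set, on which $\partial_y\tilde f(x)$ is continuous and vanishes for $y=0$. Hence $\partial_y\tilde f(x)\to0$ uniformly as a real number.

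Whitney's theorem in several variables [5] says that a continuous function $\tilde f$ on a ball is within a constant times $\sup|\Delta_y^D\tilde f(x)|$ of a polynomial of degree less than $D$, in the supremum norm. So there are polynomials $P$ with $\int_U\|f-P\|_{\mathbb T}\to0$. Let the radius of $U$ grow slowly with the index to finish the proof. ∎

**Lemma 4.2.** *If $P$ are real polynomial functions of bounded degree on $\mathbb R^n\times S^{n-1}$ with $\|P\|_{\mathbb T}\to0$ in measure, then there are integers $z$ such that $P-z\to0$ in the finite-dimensional space of such functions.*

*Proof.* Fix a point $o$ and a norm on this space, and let $z$ be an integer nearest to $P(o)$. It suffices to prove convergence along a subsequence of any given subsequence.

Suppose $s=\|P-P(o)\|\to\infty$ along a subsequence. Assume that $(P-P(o))/s$ converges. The limit is not constant, so in some small chart one of its partial derivatives is bounded away from $0$. For a nonnegative, nonzero bump function $\chi$ in this chart, one integration by parts gives $\int\chi\exp(2\pi iP)=O(1/s)$. By hypothesis this integral tends to $\int\chi>0$, a contradiction.

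So $P-z$ is bounded, and a subsequence converges. The limit is continuous and takes integer values almost everywhere. As $\mathbb R^n\times S^{n-1}$ is connected, the limit is constant, and by the choice of $z$ it is $0$. ∎

We also need an observation about univariate polynomials $P$ of bounded degree and constants $C$. For fixed $r>0$ and $j$, and with coefficientwise convergence,
$$
\Delta_r^jP-C\to0\qquad\text{implies}\qquad P^{(j)}-C/r^j\to0. \tag{6}
$$
Indeed, $\Delta_r^jP=r^jR(d/dt)P^{(j)}$ for a power series $R$ with $R(0)=1$. The operator $R(d/dt)$ fixes constants and is invertible on polynomials of bounded degree.

*Proof of Theorem 3.2.* Suppose no $\varepsilon_0$ works. Take a sequence of counterexamples $(b,\ell,\varphi,\psi)$ with tolerances tending to $0$. However one test is chosen for each index, its error tends to $0$ in measure. We show that $b$ is eventually a commutator.

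The two lemmas are applied coordinatewise. Fix a unit vector $e$. Derivatives of a polynomial map refer to its restriction to the line $t\mapsto te$.

*The map $\psi$.* By (T3) with $h=1$, $\Delta_u^5\psi\to0$ in measure. Lemma 4.1 gives polynomial maps $\theta$ of bounded degree with $\|\psi-\theta\|_{\mathbb T}\to0$ in measure. By shifting, $\psi$ may be replaced by $\theta$ in all tests. Lemma 4.2 and (6) then give $z\in\mathbb Z^{d_2}$ with
$$
\theta^{(4)}-(\tilde b+z)\to0. \tag{7}
$$
So $\Delta_{he}^4\theta(0)=h^4(\tilde b+z)+o(1)$, uniformly for $0<h\le1$.

Apply Lemma 4.2 to (T3), with an arbitrary choice of $h$ for each index. This shows that $\max_{0\le i\le\ell}\|16^{-i}z\|_{\mathbb T}\to0$. Once this maximum is less than $1/16$, induction on $i$ shows that $16^{-\ell}z$ is an integer vector.

For $h=2^{-\ell}$, test (T4) and Lemma 4.2 show that $\Delta_{he}\theta$ is a constant plus $o(1)$, uniformly on bounded sets. Three more differences give $\Delta_{he}^4\theta(0)\to0$, that is, $16^{-\ell}\tilde b+16^{-\ell}z\to0$. The first term has norm at most $1/2$ and the second is an integer vector. So eventually $z=0$ in (7).

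*The projection of $\varphi$.* Let $\bar\varphi$ be the projection of $\varphi$ to $\mathbb T^{d_1}$. By (T1) and (T2), $\Delta_{ru}^2\bar\varphi\to0$ in measure for $r\in\{1,\rho\}$. Lemma 4.1 gives polynomial maps $\xi$ of degree at most $2$ with $\|\bar\varphi-\xi\|_{\mathbb T}\to0$ in measure. By Lemma 4.2 there are $a_1,a_\rho\in\mathbb Z^{d_1}$ such that
$$
\delta_r(u):=\Delta_{ru}^2\xi-a_r\to0\quad\text{uniformly in }u. \tag{8}
$$
Multiply $\varphi(p)$ on the left by $(y(p),0)$, where $y(p)\in[-1/2,1/2)^{d_1}$ represents $\xi(p)-\bar\varphi(p)$. As $y\to0$ in measure, the errors still tend to $0$ in measure. We may therefore assume that $\varphi=(\xi,\gamma)\Lambda$ for Borel maps $\gamma:\mathbb R^n\to\mathbb T^{d_2}$.

*The remaining coordinates of $\varphi$.* Let
$$
K_r(p,u)=B(\Delta_{3ru}\xi(p),a_r)+B(\delta_r(u),\Delta_{3ru}\xi(p)).
$$
By Lemma 2.3, both
$$
\Delta_u^3\gamma-K_1\qquad\text{and}\qquad\Delta_{\rho u}^3(\gamma+\theta)-K_\rho \tag{9}
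$$
tend to $0$ in measure modulo $\mathbb Z^{d_2}$. Since $K_1$ is affine in $p$, it follows that $\Delta_u^5\gamma\to0$ in measure. By Lemma 4.1, $\gamma$ may be replaced in (9) by polynomial maps $\zeta$ of bounded degree. By Lemma 4.2, both expressions in (9) are then a constant plus $o(1)$.

Restrict to $p=te$ and $u=e$, and let $\kappa=\xi''$. Then $\delta_r(e)=r^2\kappa-a_r$, so
$$
\frac d{dt}K_r(te,e)=3r\bigl(B(\kappa,a_r)+B(r^2\kappa-a_r,\kappa)\bigr)=3r[\kappa,a_r]+3r^3B(\kappa,\kappa).
$$
Differentiate (9) with respect to $t$ and use (6) with $j=3$, to get
$$
\zeta^{(4)}=3[\kappa,a_1]+3B(\kappa,\kappa)+o(1),\qquad(\zeta+\theta)^{(4)}=3\rho^{-2}[\kappa,a_\rho]+3B(\kappa,\kappa)+o(1).
$$
Subtract these, and use $\theta^{(4)}=3\rho^{-2}b+o(1)$, to obtain
$$
b=[\kappa,\,a_\rho-\rho^2a_1]+o(1).
$$
By (8), both $\kappa-a_1$ and $a_\rho-\rho^2a_1$ tend to $0$. Hence
$$
b=[a_1,\,a_\rho-\rho^2a_1]+o(1)=[a_1,a_\rho]+o(1).
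$$
Both $b$ and $[a_1,a_\rho]$ are integer vectors, so they are eventually equal. ∎

## 5. Storing a coloring in a set

A set carries one bit at each point, whereas the tests read a point of $\Omega$. We recover a color from many bits on a line. The difficulty is that different lines through a point might report different colors. This section shows that a random code prevents this. Constants in $O(\cdot)$ depend only on $n$.

Let $N$ be even, let $F=\{0,1/N,\dots,(N-1)/N\}$, and let $H=F\cap[0,1/2)$. Let $\Sigma$ be a finite alphabet and $\mathcal W$ a set of injective maps $F\to\Sigma$, called *words*. In probabilities, $t$ is uniform on $F$, and each of $r$ and $r'$ is a sum of two uniform elements of $H$. All these choices are independent of each other and of $p$, $u$, $v$, $v'$. Note that $r$ takes each value in $F$ with probability at most $2/N$.

Given $\eta>0$ and $S\subseteq\Sigma$, a *reading* of a Borel set $A\subseteq\mathbb R^n$ is a Borel map $(p,u)\mapsto w_{p,u}\in\mathcal W$ such that
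$$
\Pr\bigl[\mathbf 1_A(p+tu)\ne\mathbf 1_S(w_{p,u}(t))\bigr]\le6\eta.
$$

**Theorem 5.1.** *Let $\eta>0$ and $C>0$. If $N$ is large enough and $|\mathcal W|\le N^C$, then there is a set $S\subseteq\Sigma$ such that:*

1. *every word has between $(1/2-\eta)N$ and $(1/2+\eta)N$ letters in $S$;*
2. *for every Borel set $A$ there is a Borel map $c:\mathbb R^n\to\Sigma$ such that every reading $w$ of $A$ satisfies $\Pr[w_{p,u}(r)\ne c(p+ru)]=O(\eta)$.*

*Proof.* Let $J=\lceil\log^2N\rceil$. A *sample* is a choice of words $\mathrm{row}_j$, $\mathrm{col}_i$ and numbers $s_i,t_j,o_j,o'_i\in H$, for $1\le i,j\le J$. It determines the letters
$$
U_{ij}=\mathrm{row}_j(o_j+s_i),\qquad V_{ij}=\mathrm{col}_i(o'_i+t_j).
$$
Call the sample *generic* if the $J^2$ sets $\{U_{ij},V_{ij}\}$ are pairwise disjoint.

*Choice of $S$.* Put each letter in $S$ independently with probability $1/2$. By Hoeffding's inequality, property 1 fails with probability at most $2N^C\exp(-2\eta^2N)$.

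In a generic sample, $S$ separates each pair $U_{ij}\ne V_{ij}$ with probability $1/2$, independently of the other pairs. So
$$
\bigl|\{(i,j):U_{ij}\ne V_{ij}\}\bigr|\le2\,\bigl|\{(i,j):\mathbf 1_S(U_{ij})\ne\mathbf 1_S(V_{ij})\}\bigr|+\eta J^2 \tag{10}
$$
fails with probability at most $\exp(-\eta^2J^2/2)$. There are at most $N^{(2C+4)J}$ samples. For large $N$, some $S$ therefore has property 1 and satisfies (10) for all generic samples. Fix it.

*A random sample.* Let $w$ and $w'$ be readings of $A$. Choose the $s_i,t_j,o_j,o'_i$ independently and uniformly from $H$, and take
$$
\mathrm{row}_j=w_{p+t_jv-o_ju,\;u},\qquad\mathrm{col}_i=w'_{p+s_iu-o'_iv,\;v}.
$$
Then $U_{ij}$ and $V_{ij}$ are both read at the point $x_{ij}=p+s_iu+t_jv$. We claim that this sample is generic with probability $1-o(1)$ as $N\to\infty$, uniformly in the readings.

Suppose $i\ne i'$, and fix all variables except $s_i$. Then $U_{i'j'}$ and $V_{i'j'}$ are fixed, while $U_{ij}$ is an injective function of $s_i$. So $U_{ij}$ equals one of them with probability at most $4/N$. The same bound holds for $V_{ij}$ if $j\ne j'$. This leaves the coincidences $U_{ij}=U_{ij'}$ with $j\ne j'$ and $V_{ij}=V_{i'j}$ with $i\ne i'$. By symmetry it suffices to treat the first.

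Let $f_{x,u}\in\mathbb R^\Sigma$ be the distribution of $w_{x-tu,u}(t)$ for uniform $t\in F$. As words are injective, every letter $\sigma$ satisfies
$$
\int_{\|y\|\le1}f_{x+y,u}(\sigma)\,dy\le\frac1N\int_{\|y\|\le2}\bigl|\{t\in F:w_{x+y,u}(t)=\sigma\}\bigr|\,dy=O(1/N).
$$
So the function $y\mapsto\langle f_{x,u},f_{x+y,u}\rangle$, which has values in $[0,1]$, has integral $O(1/N)$ over the unit ball.

Let $\tau=t_{j'}-t_j$. Given all variables except $o_j$ and $o_{j'}$, the letters $U_{ij}$ and $U_{ij'}$ are independent. Their distributions are bounded by $2f_{x_{ij},u}$ and $2f_{x_{ij}+\tau v,u}$. By shifting, the probability that they coincide, given $\tau$, is $O(\mathbb E\langle f_{p,u},f_{p+\tau v,u}\rangle)$. The Cauchy–Schwarz inequality, shifting, and Hölder's inequality with the density (1) give in turn
$$
\begin{aligned}
\bigl(\mathbb E\langle f_{p,u},f_{p+\tau v,u}\rangle\bigr)^2&\le\mathbb E\langle f_{p+\tau v,u},f_{p+\tau v',u}\rangle\\
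&=O\bigl(\mathbb E\langle f_{p,u},f_{p+\tau(v'-v),u}\rangle\bigr)=O\bigl((|\tau|^nN)^{-1/3}\bigr).
\end{aligned}
$$
The event $|\tau|<N^{-1/(2n)}$ has probability $O(N^{-1/(2n)})$. Hence
$$
\Pr[U_{ij}=U_{ij'}]=O(N^{-1/12}+N^{-1/(2n)}).
$$
There are $O(J^4)$ possible coincidences, so the claim follows.

*Decoding.* If $S$ separates $U_{ij}$ from $V_{ij}$, then one of these letters misreports $\mathbf 1_A(x_{ij})$. By shifting and the definition of a reading, this has probability $O(\eta)$. Take expectations in (10) and use the claim, to get $\Pr[U_{11}\ne V_{11}]=O(\eta)$ for large $N$. Shifting from $x_{11}$ to $p$ turns this into
$$
\Pr\bigl[w_{p-ru,u}(r)\ne w'_{p-r'v,v}(r')\bigr]=O(\eta). \tag{11}
$$

If $A$ has no reading, there is nothing to prove. Otherwise fix a reading $w^0$. By (11) with $w=w'=w^0$, there are values $v_0$ and $r_0$ for which $c(x)=w^0_{x-r_0v_0,v_0}(r_0)$ satisfies $\Pr[w^0_{p-ru,u}(r)\ne c(p)]=O(\eta)$. For any reading $w$, equation (11) with $w'=w^0$ then gives $\Pr[w_{p-ru,u}(r)\ne c(p)]=O(\eta)$. One more shift gives property 2. ∎

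## 6. The forbidden configurations

### The constants

None of the following choices depends on the machine $M$.

Let $\varepsilon_0\in(0,1)$ be a rational number as in Theorem 3.2. By (2), a point of $\Omega$ has coordinates in $[0,1)^{d_1+2d_2}$. Its *rounding* is obtained by rounding these coordinates down to multiples of $1/K$. The error functions of (T1) and (T2) are fixed continuous functions on a compact space, and those of (T3) and (T4) are uniformly Lipschitz in the values of $\psi$. So we can choose the integer $K$ such that rounding changes the error of every test by at most $\varepsilon_0/2$. Call the rounded points *colors*.

Let $\eta<1/10$ be the reciprocal of an integer. It has to be small in terms of $n$ and $\varepsilon_0$ only, as specified at the end of the proof. Choose an integer $L$ with $(L-1)L^{n-1}\ge(1-\eta)(L+10)^n$, and set
$$
T=L+10,\qquad R=nL+9,\qquad\alpha=\tfrac12-3\eta,\qquad\beta=\tfrac12-2\eta.
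$$

For a polynomial map $c:\mathbb R^n\to\Omega$ and a point $x$, define the letter
$$
\hat c(x)=\bigl(\text{the rounding of }c(x),\ \lfloor nNx\rfloor\bigr).
$$
Its first component is its color. Let $\mathcal W$ be the set of all words $t\mapsto\hat c(p+tu)$ on $F$, where $c$ is polynomial, $\|p\|\le R$, and $u\in S^{n-1}$. Let $\Sigma$ be the finite set of letters that occur. Points at distance at least $1/N$ have different second components, so the words are injective.

**Lemma 6.1.** *There is a constant $C$, independent of $N$, such that $|\mathcal W|\le N^C$.*

*Proof.* Write $c(p+ju/N)=((x(j),z(j))\Lambda,\ y(j))$, where $x$, $z$, $y$ are polynomials in $j$ of degrees at most $2$, $4$, $4$. For integer $j$, nothing changes if $(x,z)$ is multiplied on the right by polynomials of these degrees with integer coefficients, or if such a polynomial is added to $y$. Reducing first $x$ and then $z$ and $y$, assume that all coefficients lie in $[0,1)$.

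By (2), the word is determined by the integer vectors
$$
\lfloor Kx(j)\rfloor,\qquad\lfloor Ky(j)\rfloor,\qquad\lfloor nNp+nju\rfloor,\qquad\bigl\lfloor Kz(j)-KB(x(j),\lfloor x(j)\rfloor)\bigr\rfloor
$$
for $0\le j<N$. Their entries are bounded by a polynomial in $N$.

The first three are integer parts of linear functions of a fixed number of parameters, namely the coefficients, $p$, and $u$. So they are determined by the position of the parameters relative to polynomially many hyperplanes. In fixed dimension there are polynomially many such positions. Once the first vectors are known, so are the $\lfloor x(j)\rfloor$, and the same argument applies to the fourth. ∎

Fix a multiple $N$ of $2/\eta$ that is large enough for Theorem 5.1 and satisfies
$$
N^{5C}(1-\eta/5)^{\eta N}<1. \tag{12}
$$
Let $S$ be given by that theorem, and let $k=\eta N$.

### The family

Given $M$, let $b=b_M$. Let $\ell\ge0$ be the least integer with $2^{-\ell}\|\tilde b\|(R+1)^3\le\varepsilon_0/2$. In particular, $\|\tilde b\|\le16^\ell/2$.

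Consider a test for $(b,\ell)$, with numbers $q_1,\dots,q_s$. Its *window* is
$$
E=(q_1+F)\cup\dots\cup(q_s+F)\subseteq\mathbb Q(\sqrt2)\cap[0,9].
$$
Call $\mathbf w=(w_1,\dots,w_s)\in\mathcal W^s$ *accepting* if, for every $t\in F$, the colors of $w_1(t),\dots,w_s(t)$ have error at most $\varepsilon_0$. For accepting $\mathbf w$, let
$$
I(\mathbf w)=E\setminus\{\,q_i+t:w_i(t)\notin S\,\}.
$$
The test *forbids* every $k$-subset of $E$ that is contained in no $I(\mathbf w)$. Let $\mathcal P_M$ consist of all sets forbidden by some test for $(b,\ell)$.

*Proof of Theorem 1.1.* The sets $\mathcal W$ and $S$, the constants, and the accepting tuples of (T1) and (T2) are finite data that do not depend on $M$. They can be built into the algorithm. Acceptance in (T3) and (T4) is decided by comparing elements of $\mathbb Q(\sqrt2)$. So $\mathcal P_M$ is computable from $M$.

*Suppose $M$ halts.* Then $b$ is a commutator. Theorem 3.1 gives a polynomial map $c$ with error at most $\varepsilon_0/2$ in every test whenever $\|p\|\le R$. Let
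$$
A_0=\{\,x\in[0,L]^n:\hat c(x)\in S\,\}.
$$

Let $P$ be a $k$-subset of the window of a test, and suppose $p+Pu\subseteq A_0$. Then $p+[0,9]u$ lies in the ball of radius $R$. So the words $w_i(t)=\hat c(p+(q_i+t)u)$ belong to $\mathcal W$ and form an accepting tuple $\mathbf w$. As $P\subseteq I(\mathbf w)$, the test does not forbid $P$. Thus $A_0$ is $\mathcal P_M$-avoiding. So is $A_0+T\mathbb Z^n$, because the configurations have diameter at most $9$.

Take $u$ to be the first basis vector, and integrate property 1 of Theorem 5.1 over $p\in[0,L-1]\times[0,L]^{n-1}$. This gives $\lambda(A_0)\ge(1/2-\eta)(L-1)L^{n-1}$. The density of $A_0+T\mathbb Z^n$ is therefore at least $(1/2-\eta)(1-\eta)\ge\beta$.

*Suppose $m_{\mathcal P_M}(\mathbb R^n)>\alpha$.* We show that $M$ halts. Take a $\mathcal P_M$-avoiding Borel set $A$ with $\overline\delta(A)>\alpha$. By averaging over translations in a large cube, we can translate $A$ so that
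$$
\Pr[p+tu\in A]>\alpha. \tag{13}
$$

Fix a test. For given $(p,u)$, let $Z=\{\,y\in E:p+yu\in A\,\}$. Every $k$-subset of $Z$ lies in some $I(\mathbf w)$. By (13), $|Z|\ge k$ for some $(p,u)$, so accepting tuples exist.

We claim that for every $(p,u)$ there is an accepting $\mathbf w$ with
$$
|Z\setminus I(\mathbf w)|\le k. \tag{14}
$$
Otherwise $|Z|>k$, and a random $k$-subset of $Z$ lies in any given $I(\mathbf w)$ with probability at most $(1-k/|Z|)^k\le(1-\eta/5)^{\eta N}$. There are at most $N^{5C}$ tuples. By (12), some $k$-subset of $Z$ would lie in no $I(\mathbf w)$, a contradiction.

Choose $\mathbf w$ satisfying (14) as a function of $Z$, and define $w^i_{p+q_iu,\,u}=w_i$. Each $w^i$ is a Borel map on $\mathbb R^n\times S^{n-1}$. By (14),
$$
\Pr\bigl[p+tu\in A\text{ and }w^i_{p,u}(t)\notin S\bigr]\le\eta.
$$
Together with (13) and property 1 of Theorem 5.1, this gives
$$
\Pr\bigl[p+tu\notin A\text{ and }w^i_{p,u}(t)\in S\bigr]\le(\tfrac12+\eta)-\alpha+\eta=5\eta.
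$$
So each $w^i$ is a reading of $A$.

Let $c:\mathbb R^n\to\Sigma$ be the map that Theorem 5.1 associates with $A$. It does not depend on the test. By shifting, except with probability $O(\eta)$,
$$
c(p+ru+q_iu)=w^i_{p+q_iu,\,u}(r)\qquad\text{for all }i.
$$
The words on the right form an accepting tuple. So, after one more shift, the color component of $c$ has error greater than $\varepsilon_0$ with probability $O(\eta)$.

The implied constant depends only on $n$. Hence $\eta$ can be chosen at the outset so that this probability is at most $\varepsilon_0$ for every test. By Theorem 3.2, $b$ is a commutator, and $M$ halts. ∎

*Proof of Corollary 1.2.* Consider the set of machines $M$ such that $(\mathcal P_M,q)\in\mathcal C$ for some $q<\beta$. It is recursively enumerable, and by Theorem 1.1 it contains no halting machine. The set of nonhalting machines is not recursively enumerable, so one of them is missing. Take $\mathcal P=\mathcal P_M$ for that machine. ∎

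*Proof of Corollary 1.3.* The number $\Gamma_{\mathcal P}(V)$ is the value of a rational linear program. This program depends only on which subsets of $V$ are congruent to each other or to a member of $\mathcal P$. Whether a given pattern of congruences occurs in $\mathbb R^n$ is a first-order statement about the real field, and such statements are decidable by Tarski's theorem [24]. So the pairs $(\mathcal P,\Gamma_{\mathcal P}(V))$ form a certificate system. Apply Corollary 1.2. ∎

## 7. Discussion and future directions

The condition $n\ge2$ is necessary. Suppose $n=1$, and scale $\mathcal P$ into $\mathbb Z[\sqrt2]$. Let $g$ bound the coordinates, in the basis $1,\sqrt2$, of all differences within a configuration. Let $I_j$ be a largest $\mathcal P$-avoiding subset of $\{\,x+y\sqrt2:0\le x,y<j\text{ integers}\,\}$. Then
$$
|I_j|/(j+g)^2\le m_{\mathcal P}(\mathbb R)\le|I_j|/j^2,
$$
so the density is computable. The upper bound follows by averaging. For the lower bound, apply the Rokhlin lemma [18] to the free action of $\mathbb Z[\sqrt2]$ on $\mathbb R/\pi\mathbb Z$. It measurably covers all but an arbitrarily small part of the circle by disjoint boxes of side $j+g$, and we place $I_j$ in each box.

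The constants $k$, $\alpha$, and $\beta$ come from a compactness argument, and we have not estimated them. By Bukh's algorithm, $k=2$ is impossible. It would be interesting to find the least possible $k$, and to know whether a single forbidden configuration suffices.

Corollary 1.2 does not decide whether the infinite-dimensional programs of [1], extended to Euclidean hypergraphs, converge. It shows that if they do, then their values cannot in general be certified. A convergence theorem that yields certificates must restrict the configurations. The admissible configurations of Castro-Silva [8] are the natural class, and full-dimensional simplices are the first case beyond it.

Finally, the construction needs the irrational step $\rho$, and it needs the identity $\Delta_u^2\|p\|^2=2$, which turns frequencies into integers. It therefore leaves open both configurations with rational coordinates and configurations on the sphere.
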